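# A short proof of the exactness of the Li–Peng penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Peng used the regularized gap function to construct a penalty function $P_\alpha$ for minimizing a twice continuously differentiable function $f$ over a nonempty closed convex set $X\subseteq\mathbb R^n$. They showed that, at a point where $\alpha\|\nabla^2 f\|<1$, local minimality of $f$ on $X$ is equivalent to local minimality of $P_\alpha$ on $\mathbb R^n$, and that the global minimizers agree if this bound holds everywhere. We prove both statements directly from the definition of $P_\alpha$. The proof does not use the differentiability of $P_\alpha$, variational inequalities, or the continuity of the projection onto $X$. Its main step is the formula for the product of the roots of a quadratic polynomial.

## 1 Introduction

Let $f$ be twice continuously differentiable on $\mathbb R^n$, and let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. We are concerned with the problem

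$$\min_{x\in X} f(x). \tag{1}$$

For $\alpha>0$, define the quadratic model and the penalty function

$$h_\alpha(x,y):=f(x)+(y-x)^T\nabla f(x)+\frac1{2\alpha}\|y-x\|^2,\qquad P_\alpha(x):=\min_{y\in X}h_\alpha(x,y). \tag{2}$$

Here $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The difference $f-P_\alpha$ is Fukushima's regularized gap function [2]. The main theorem of Li and Peng [5, Theorem 11] says that $P_\alpha$ is exact. A point $\bar x$ with $\alpha\|\nabla^2f(\bar x)\|<1$ solves (1) locally if and only if it is a local minimizer of $P_\alpha$ on $\mathbb R^n$. If $\alpha\|\nabla^2 f\|<1$ everywhere, the same equivalence holds for global minimizers.

The proof in [5] follows the point $H_\alpha(x)$ at which the minimum in (2) is attained, namely the projection of $x-\alpha\nabla f(x)$ onto $X$. Besides Taylor's formula, it draws on three groups of results:

- (a) the differentiability of $P_\alpha$ and the formula for its gradient, taken from [2];
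- (b) the variational inequality satisfied by local solutions of (1), and the descriptions of its solutions as fixed points of $H_\alpha$ and as feasible zeros of the gap function;
- (c) the continuity of the projection, which keeps $H_\alpha(x)$ near a fixed point when $x$ is near it.

The function $P_\alpha$ is now known as a case of the forward–backward envelope of Patrinos and Bemporad [7]. When $\nabla f$ is $L$-Lipschitz and $\alpha L<1$, the global equivalence has short proofs based on the inequality $f(y)\le h_\alpha(x,y)$; see [8, Proposition 2.3] and [9, Theorem 4.4]. In that setting $P_\alpha$ is also a Bregman–Moreau envelope [6]. For such envelopes, Ahookhosh, Themelis and Patrinos [1, Theorem 3.7] proved the local equivalence at nondegenerate fixed points of the proximal mapping, using its outer semicontinuity. Khanh, Khoa, Mordukhovich and Phat [4, Theorem 3.5] studied the local equivalence for Moreau envelopes. To pass from a local minimizer of the objective to one of the envelope, both papers retain counterparts of (b) and (c).

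Our aim is a proof of the full theorem that needs none of (a)–(c). To remove (a), we fix $y$ and differentiate the model instead of its minimum. This is the familiar argument behind envelope theorems, and its counterpart for Moreau envelopes appears in [4]. To remove (b) and (c), we fix $x$ and restrict the model to a ray issuing from the local solution. This gives a quadratic polynomial, and the product of its roots does not depend on the ray. This second argument is the contribution of the paper; we have not seen it used for this purpose.

Section 2 records two identities for $h_\alpha$, and Sect. 3 proves the theorem. Section 4, which the proof does not need, obtains a sharp radius from the same argument. Section 5 concludes.

## 2 Gradient and remainder of the quadratic model

The minimum in (2) is attained because $X$ is nonempty and closed and $h_\alpha(x,\cdot)$ is continuous and coercive. The choice $y=x$ gives

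$$P_\alpha(x)\le h_\alpha(x,x)=f(x)\quad\text{for }x\in X. \tag{3}$$

Write $M(x):=I-\alpha\nabla^2f(x)$. The following identities are standard; compare [3, Eq. (3.1)] and [5, Lemma 8].

**Lemma 1** *For all $x,y\in\mathbb R^n$,*

$$\nabla_x h_\alpha(x,y)=\frac1\alpha M(x)(x-y), \tag{4}$$

*and there is a point $z$ on the segment from $x$ to $y$ such that*

$$h_\alpha(x,y)-f(y)=\frac1{2\alpha}(y-x)^TM(z)(y-x). \tag{5}$$

*Proof* The gradient of $h_\alpha(\cdot,y)$ is $\nabla f(x)-\nabla f(x)+\nabla^2f(x)(y-x)+(x-y)/\alpha$, which is (4). For (5), subtract Taylor's formula $f(y)=f(x)+(y-x)^T\nabla f(x)+\frac12(y-x)^T\nabla^2f(z)(y-x)$ from the definition of $h_\alpha$. □

## 3 Local and global minimizers

We prove each implication once, in a form that covers both the local and the global case. The first leads from $P_\alpha$ to $f$.

**Theorem 2** *Suppose that $\bar x$ minimizes $P_\alpha$ on a neighborhood $U$ of $\bar x$ and that $M(\bar x)$ is nonsingular. Then $\bar x$ belongs to $X$ and minimizes $f$ on $X\cap U$.*

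*Proof* Choose $y\in X$ with $P_\alpha(\bar x)=h_\alpha(\bar x,y)$. Then

$$h_\alpha(x,y)\ge P_\alpha(x)\ge P_\alpha(\bar x)=h_\alpha(\bar x,y)\quad\text{for }x\in U.$$

Thus $\nabla_xh_\alpha(\bar x,y)=0$, and (4) gives $\bar x=y\in X$. By (3), every $x\in X\cap U$ satisfies $f(x)\ge P_\alpha(x)\ge h_\alpha(\bar x,\bar x)=f(\bar x)$. □

For the converse, the difficulty is that the minimum in (2) runs over all of $X$, whereas the local hypotheses concern only points near $\bar x$. The product of roots disposes of all the distant points.

**Theorem 3** *Let $\bar x\in X$, $0<r\le\infty$ and $B:=\{x\in\mathbb R^n:\|x-\bar x\|\le r\}$. Suppose that $\bar x$ minimizes $f$ on $X\cap B$ and that $M$ is positive semidefinite on $B$. Then $\bar x$ minimizes $P_\alpha$ on*

$$V:=\{x\in B:\ 2\alpha\,(h_\alpha(x,\bar x)-f(\bar x))\le r^2\}.$$

Since $h_\alpha(\cdot,\bar x)$ is continuous and takes the value $f(\bar x)$ at $\bar x$, the set $V$ is a neighborhood of $\bar x$. It equals $\mathbb R^n$ when $r=\infty$.

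*Proof* Fix $x\in V$. By (5) and the hypotheses,

$$h_\alpha(x,y)\ge f(y)\ge f(\bar x)\quad\text{for }y\in X\cap B. \tag{6}$$

Suppose that $h_\alpha(x,y)<f(\bar x)$ for some $y\in X$. Then $y\notin B$, so $r$ is finite and $y=\bar x+su$ with $\|u\|=1$ and $s>r$. By (2),

$$q(t):=2\alpha\,\bigl(h_\alpha(x,\bar x+tu)-f(\bar x)\bigr)$$

is a quadratic polynomial with leading coefficient $1$, and $q(s)<0$. Convexity gives $\bar x+ru\in X\cap B$, so $q(r)\ge0$ by (6). Hence $q$ has one root in $[r,s)$ and the other in $(s,\infty)$. Their product $q(0)$ therefore exceeds $r^2$, which contradicts $x\in V$. No such $y$ exists, and with (3) we obtain

$$P_\alpha(x)\ge f(\bar x)\ge P_\alpha(\bar x). \tag{7}$$

□

The theorem of Li and Peng follows.

**Theorem 4** *Let $\bar x\in\mathbb R^n$.*

1. *If $\alpha\|\nabla^2f(\bar x)\|<1$, then $\bar x$ is a local minimizer of $f$ on $X$ exactly when it is a local minimizer of $P_\alpha$ on $\mathbb R^n$.*
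2. *If $\alpha\|\nabla^2f(x)\|<1$ for every $x\in\mathbb R^n$, then $\bar x$ is a global minimizer of $f$ on $X$ exactly when it is a global minimizer of $P_\alpha$ on $\mathbb R^n$.*

*Proof* In the first case $M$ is positive definite at $\bar x$, and hence near $\bar x$ by continuity. Apply Theorem 2 with a small $U$ and Theorem 3 with a small $r$. In the second case $M$ is positive definite everywhere. Apply the same theorems with $U=\mathbb R^n$ and $r=\infty$. □

The norm bounds served only to make $M$ positive definite. Both statements therefore remain true with $\|\nabla^2f\|$ replaced by the largest eigenvalue of $\nabla^2 f$.

## 4 Explicit radius of the neighborhood

Under a two-sided bound on the Hessian, Theorem 3 also shows how much of a ball of minimality is preserved by the penalty function.

**Proposition 5** *Let $B$ be the closed ball with center $\bar x\in X$ and radius $0<r<\infty$. If $\bar x$ minimizes $f$ on $X\cap B$ and $\alpha\|\nabla^2f\|\le1$ on $B$, then*

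$$P_\alpha(x)\ge P_\alpha(\bar x)\quad\text{whenever }\|x-\bar x\|\le r/\sqrt2 .$$

*Under these hypotheses, $1/\sqrt2$ cannot be replaced by a larger constant.*

*Proof* On $B$ the eigenvalues of $M$ lie in $[0,2]$. If $\|x-\bar x\|\le r/\sqrt2$, then (5) gives

$$2\alpha\,(h_\alpha(x,\bar x)-f(\bar x))\le2\|x-\bar x\|^2\le r^2.$$

So $x\in V$, and Theorem 3 applies.

For the last assertion, take $n=\alpha=r=1$, $X=[0,\infty)$ and $\bar x=0$, and let $1/\sqrt2<a<1$. Since $4a^2>2$, there are $b>1$ and $p>2$ with $bp(p-1)3^{p-2}\le4a^2$. With $t_+:=\max\{t,0\}$, put

$$f(y):=\frac b2\Bigl[(1-y)\Bigl(1-\frac yb\Bigr)-\Bigl(1-\frac ya\Bigr)_+^p\Bigr].$$

This function is twice continuously differentiable. For $|y|\le1$ we have $(1-y/a)_+\le3$, so

$$f''(y)=1-\frac{bp(p-1)}{2a^2}\Bigl(1-\frac ya\Bigr)_+^{p-2}\in[-1,1].$$

For $0\le y\le1$ we have $(1-y/a)_+^p\le(1-y)^2\le(1-y)(1-y/b)$, so $f(y)\ge0=f(0)$. Thus the hypotheses hold, and (7) with $x=\bar x$ gives $P_1(0)=0$.

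The term $(1-y/a)_+^p$ and its derivative vanish at $a$. Hence $h_1(a,y)=\frac12(y-1)(y-b)$, which is negative for $1<y<b$. It follows that $P_1(a)<P_1(0)$, and $a$ can be arbitrarily close to $1/\sqrt2$. □

For comparison, the argument through the projection, with the estimate $\|H_\alpha(x)-\bar x\|\le2\|x-\bar x\|$ as in [6, Lemma 3.1], yields the radius $r/2$.

## 5 Conclusion

Under the Hessian bounds of Li and Peng, the exactness of $P_\alpha$ follows from examining $h_\alpha(x,y)$ one variable at a time. For fixed $y$, its gradient shows that a minimizer of $P_\alpha$ is feasible and minimizes $f$. For fixed $x$, Taylor's formula bounds it from below at nearby feasible points, and the product of roots extends that bound to all of $X$. The differentiability of $P_\alpha$ [2, 5] remains important for algorithms, but it is a separate result that we have neither used nor reproved.
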